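# Single-variable belief propagation on networks with loops: Optimal regions, free energies and the limit of large loop bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KCN- and NIB-methods correct belief propagation (BP) for short loops while sending messages that depend on a single variable. They are exact when every loop fits inside their neighborhoods, and little has been proved about them otherwise. Here we determine what algorithms of this kind can achieve on an arbitrary network. For each order of accuracy, we identify the regions over which any such algorithm must sum, and we give an algorithm that needs no larger ones. We then show that an algorithm of this kind has a free energy only if it is the Bethe approximation of a partition of the edges, and we characterize the networks on which such approximations can be made arbitrarily accurate. Lastly, we let the loop bound grow for the Ising model on $\mathbb Z^d$. The KCN magnetization and critical temperature converge to the exact ones. The KCN and NIB partition functions do not. On the cubic lattice, their limiting error exceeds that of standard BP at every temperature.

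## I. INTRODUCTION

Many models in statistical physics, epidemiology and coding are distributions whose variables interact along the edges of a **network**. BP solves them exactly on trees, but can be inaccurate when there are short loops. Generalized BP [1] addresses this with messages on several variables. The **KCN-method** [2,3] keeps single-variable messages, and sums exactly over a neighborhood that contains the short loops through each node. Hack's **NIB-method** [4] lowers the cost by summing over intersections of these neighborhoods. Hack also defined the class of **single variable BP** (SVBP) algorithms, which contains both methods, and argued that the NIB-method is its cheapest exact member.

The guarantees for these methods and their extensions [5,6] concern exactness. In applications, however, the loops do not all fit in the neighborhoods. This leaves three questions:

- Which regions are needed to reach a given accuracy? Ref. [4] expects the NIB-method to be optimal on locally dense and globally sparse networks, but considers a proof out of reach.
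- Which of these algorithms derive from a free energy, as BP does?
- Do the estimates approach the true values as longer loops are included?

We answer the first two questions for every network, and the third for the Ising model on $\mathbb Z^d$.

Our main tool is the computation graph, which extends the computation tree of BP [7] and is related to its description by graph covers [8]. We show that the beliefs determine the homomorphism counts of this graph, in the spirit of Lovász [9]. Covers that preserve short loops appear in graph theory [10]. Testing an algorithm on models supported on a subgraph goes back to work on region graphs [11], and the symmetry of the linear response of BP is discussed in [12]. Cluster corrections to BP [13] and Weitz's algorithm [14] have convergence guarantees, but use signed combinations of regions or clamped variables, and lie outside the SVBP class.

### A. Outline

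Section II fixes the notation. Section III defines SVBP algorithms and expresses their accuracy combinatorially. Section IV introduces the optimal algorithm, and Section V classifies the algorithms that have a free energy. Section VI treats large loop bounds. All claims are proved in the appendices.

## II. NETWORKS

A **network** is a finite connected simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes. A **model** on it consists of a finite alphabet $X$, positive **factors** $f_e$ and positive **potentials** $f_i$. It defines
$$p(x)=\frac1Z\prod_{e=(i,j)}f_e(x_i,x_j)\prod_i f_i(x_i),$$
with marginals $p_i$. A **loop** is a cycle. A **block** is a bridge or a maximal 2-connected subgraph.

For a **loop bound** $r$, the neighborhood $N_i=N_i^{(r)}$ consists of the edges at $i$ and the loops through $i$ of length at most $r+2$. We write $N_{i\cap j}=N_i\cap N_j$, and $N_{i\setminus j}$ for the graph formed by $i$ and the edges of $N_i$ outside $N_j$. The bound is **fulfilled** if every loop through $i$ lies in $N_i$, for all $i$. Following [4], a network is $(r_0,r_1)$ **locally dense and globally sparse** (LDGS) if $N_i^{(r_0)}=N_i^{(r_0+r_1)}$ for all $i$.

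Let $\Delta\ge 2$ bound the degrees, and put $\tau=\tanh(1/(2\Delta))$. A model is **weak** if $\max\log f_e-\min\log f_e\le1/\Delta$ for all $e$. Its Dobrushin coefficient is then at most $1/2$, so [15]:

- **(D)** In a weak model on a graph of degree at most $\Delta$, changing the conditioning at distance $\rho$ from a node changes its marginal by at most $2^{-\rho}$ in total variation.

## III. SINGLE VARIABLE BP ALGORITHMS

An **SVBP algorithm** on $\mathcal G$ has a finite set $\mathcal K$ of messages. Each $a\in\mathcal K$ has a subgraph $M_a$ (its **region**), an **output node** $o_a\in M_a$, and a list $I(a)$ of input messages whose output nodes lie in $M_a$. Messages start uniform and are updated by
$$m_a^{(t+1)}(x_{o_a})\propto\sum_{x_{M_a\setminus o_a}}\ \prod_{e\in M_a}f_e\prod_{v\in M_a\setminus o_a}f_v\prod_{c\in I(a)}m_c^{(t)}(x_{o_c}).\tag{1}$$
Each node $i$ has a designated message $m$ with output $i$, and its **belief** is $b_i\propto f_im$. We exclude feedback at a single node, that is, a cyclic sequence of messages with a common output node, each an input of the next. The algorithm depends only on $\mathcal G$ and is run unchanged on every model. Its **size** is the largest number of nodes in a region.

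Up to these conventions, this is the class of [4]. We will use three members:

- The KCN-method has a message $m_{j\to i}$ for each $j\in N_i\setminus\{i\}$, with region $N_{j\setminus i}$, output $j$ and inputs $m_{k\to j}$ at the other nodes $k$ of that region. The belief at $i$ uses the region $N_i$ and the inputs $m_{j\to i}$.
- The NIB-method uses the regions $N_{i\cap j}$. They are taken in a fixed order, and edges that were already used are removed [4].
- For a partition $\mathcal P$ of the edges into subgraphs, **$\mathcal P$-BP** is ordinary BP with the parts as factors. The message from a part $M$ to $v\in M$ takes as inputs the messages from the other parts to the nodes of $M\setminus v$. Standard BP is the partition into single edges.

We can unroll (1) by taking a copy of the region, gluing a copy of each input's region at its output node, and repeating. Starting from the belief at $i$, and keeping the component of the root, we obtain the **computation graph** $T_i$ with its projection $\pi:T_i\to\mathcal G$. The belief after $t$ steps is the root marginal of the first $t$ generations. Since copies are glued at single nodes, *each block of $T_i$ lies in one copy of a region*.

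When the factors are close to 1, the beliefs converge to analytic functions of the log-factors (Appendix A). The algorithm has **order $k$** if, for all alphabets, potentials and nodes, $b_i$ and $p_i$ have the same Taylor expansion in the log-factors up to degree $k$.

Let $H$ be a finite connected graph with a node $u$, and let $\psi:H\to\mathcal G$ be a homomorphism. A **lift** is a homomorphism $s:H\to T_{\psi(u)}$ that sends $u$ to the root and satisfies $\pi s=\psi$. We write $\lambda(H,u)$ for the number of lifts. For a subgraph $H$, the map $\psi$ is the inclusion.

**Claim 1** (Lifting criterion). *An SVBP algorithm has order $k$ if and only if $\lambda(H,u)=1$ for all $(H,u,\psi)$ such that $H$ has at most $k$ edges.*

The order also controls the error at fixed coupling. We call an algorithm **non-redundant** if no node of a computation graph has two edges with the same projection. The three examples above are non-redundant. The **worst-case error** is the supremum of $\|b_i-p_i\|_{TV}$ over nodes and weak models.

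**Claim 2** (Order vs. error). *Let $k\ge1$. A non-redundant algorithm of order $k$ has worst-case error at most $2^{-\lfloor(k-1)/2\rfloor}$. One that does not have order $k$ has worst-case error at least $\tau^k/2$.*

We prove both claims in Appendix A.

## IV. THE OPTIMAL ALGORITHM: THE CLOSURE METHOD

### A. The closed neighborhoods

Fix a node $v$ and an integer **budget** $b\ge0$. A subgraph $M$ is **$(v,b)$-closed** if the following holds:

- Whenever a path $P\subseteq M$ starts at $v$, its last edge lies on a loop $C$, and $P\cup C$ has at most $b$ edges, we have $C\subseteq M$.

For an edge $e$ at $v$, the **closed neighborhood** $\bar N_b(v,e)$ is the smallest $(v,b)$-closed subgraph containing $e$. It is obtained from $e$ by adding such loops until none is left. Unlike $N_v$, it may contain loops that avoid $v$.

Two edges at $v$ are in the same **$b$-class** if they are equivalent under the relation generated by lying on a common loop of length at most $b$. We show in Appendix B that $\bar N_b(v,e)$ depends only on the class of $e$, and that its edges at $v$ are exactly this class.

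### B. Message-passing scheme

The **$k$-closure method** has one message for each node $v$, budget $0\le b\le k$ and $b$-class at $v$. Its region is the corresponding closed neighborhood $M$, and its output is $v$. At each $u\in M\setminus v$, the inputs are the messages with budget
$$b'=\max\{b-d_M(v,u),0\}$$
of the $b'$-classes at $u$ that are not contained in $M$. Here $d_M$ is the distance within $M$. The belief at $i$ multiplies the messages of all $k$-classes at $i$.

**Claim 3** (Optimality). *Let $\mathcal G$ be any network and $k\ge1$.*

1. *Every SVBP algorithm of order $k$ has, for each $v$ and each edge $e$ at $v$, a region that contains $\bar N_k(v,e)$.*
2. *The $k$-closure method is non-redundant and has order $k$. Each of its regions is contained in some $\bar N_k(v,e)$.*

The method therefore minimizes the cost of the most expensive update, for any cost that increases with the region. This covers both direct summation and costs based on treewidth.

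Let $s_k$ be the largest number of nodes in any $\bar N_k(v,e)$. By Claims 2 and 3, the least size at which a non-redundant algorithm reaches worst-case error $\varepsilon$ lies between $s_{\lfloor c\log(1/\varepsilon)\rfloor}$ and $s_{\lceil C\log(1/\varepsilon)\rceil}$, for small $\varepsilon$ and constants $c,C>0$ that depend only on $\Delta$.

This size can be large. The **prism** over a graph consists of two copies of it, with corresponding nodes joined by **rungs**. For $k\ge4$, the closed neighborhood of a rung absorbs squares one after another, and contains all rungs within distance $k-3$. Over a cubic graph of large girth, error $\varepsilon$ thus requires regions with $\varepsilon^{-\Omega(1)}$ nodes. Treating each rung as one variable would remove all short loops, so this cost is due to the single-variable messages.

### C. Comparison to the KCN and NIB methods

Claim 3 recovers the optimality statement of [4] and gives the extension conjectured there.

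**Claim 4** (NIB optimality). *If the loop bound is fulfilled, every exact SVBP algorithm has, for each $j\in N_i\setminus\{i\}$, a region containing the edges of $N_{i\cap j}$. If the network is $(r_0,r_1)$ LDGS with $r_1\ge r_0+2$, the $r_0$-NIB-method has order $r_0+r_1+2$, and the same conclusion holds for every algorithm of order $2r_0+4$.*

We prove Claims 3 and 4 in Appendix B.

On general networks, raising $r$ gives the KCN and NIB methods no uniform guarantee. Take a loop of length $r+2$ with consecutive nodes $i,j,j'$, and add a node adjacent to $j$ and $j'$. In both methods the long loop is a block at the root of $T_i$. The subgraph formed by $(i,j)$ and the new triangle therefore has no lift. By Claim 2, the worst-case error is at least $\tau^4/2$ for every $r\ge1$, although $\Delta=3$.

## V. ALGORITHMS WITH A FREE ENERGY

The exact marginals are derivatives of $\log Z$. We say that an algorithm **has a free energy** if, for every alphabet, there is a function $\mathcal F$ with
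$$b_i(x)=\frac{\partial\mathcal F}{\partial\log f_i(x)}$$
for all factors and potentials close to 1. For $\mathcal P$-BP, the Bethe approximation of $\log Z$ is such a function [1]. There are no other examples:

**Claim 5** (Rigidity). *An SVBP algorithm of order 1 has a free energy if and only if its computation graphs are those of $\mathcal P$-BP for some partition $\mathcal P$ of the edges. Each part can then be taken inside a region of the algorithm.*

Order 1 only asks that each factor be counted once by the beliefs at its two ends. Claim 5 says that overlapping blocks are incompatible with a free energy, however the messages are arranged.

This determines where such algorithms can be accurate. A partition **cuts** a loop if no part contains it. Let $\nu_\ell(\mathcal P)$ be the number of cut loops of length at most $\ell$, divided by $n$. The **mean error** of an algorithm is the supremum of $n^{-1}\sum_i\|b_i-p_i\|_{TV}$ over weak models.

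**Claim 6** (Dichotomy). *For a class of networks of degree at most $\Delta$, the following are equivalent:*

1. *For every $\varepsilon>0$ there is $s$ such that each network in the class has an SVBP algorithm of order 1, with a free energy, of size at most $s$ and with mean error at most $\varepsilon$.*
2. *For all $\varepsilon>0$ and $\ell$ there is $s$ such that each network in the class has a partition $\mathcal P$, with parts of at most $s$ nodes, for which $\nu_\ell(\mathcal P)\le\varepsilon$.*

*Moreover, for all $\ell\ge3$ and $\rho\ge1$,*
$$\frac{\tau^\ell\,\nu_\ell(\mathcal P)}{2\ell\Delta^\ell}\ \le\ \text{mean error of }\mathcal P\text{-BP}\ \le\ 2^{-\rho}+\Delta^{\rho+1}\nu_{2\rho+1}(\mathcal P).\tag{2}$$

We prove Claims 5 and 6 in Appendix C. Condition 2 is an approximate form of being LDGS, and an analogue of hyperfiniteness [16] for the short loops. Lattices satisfy it.

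Prisms over expanders do not. Suppose every set $S$ of at most half the base nodes has at least $\kappa|S|$ outgoing edges, and every part has at most $n/2$ nodes. Group the base nodes by the part that contains their rung. Each base edge between two groups gives a cut square, so $\nu_4\ge\kappa/4$. Hence every algorithm of order 1 with a free energy has mean error bounded away from zero, even if its regions contain half of the network.

## VI. THE LIMIT OF LARGE LOOP BOUNDS

We now take $X=\{\pm1\}$, $f_e=e^{\beta x_ix_j}$ and $f_i=1$ on a $d$-dimensional torus, $d\ge2$, of side larger than $2r+4$. The estimates per node do not depend on the side. We compare them with the Ising model on $\mathbb Z^d$, which has critical point $\beta_c$, spontaneous magnetization $m^*(\beta)$ and pressure $\Phi(\beta)=\lim n^{-1}\log Z$.

### A. Magnetization and critical point

When started from messages concentrated on $+1$, the KCN iteration decreases to its largest fixed point. Let $m_r(\beta)$ be the magnetization of the resulting belief. Following [3], the estimated critical point is
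$$\beta_r=\inf\{\beta:\mu_r(\beta)\ge1\},$$
where $\mu_r$ is the spectral radius of the Jacobian of the update at the uniform fixed point.

**Claim 7** (Convergence of the KCN-method). *As $r\to\infty$, we have $\beta_r\to\beta_c$, and $m_r(\beta)\to m^*(\beta)$ for every $\beta>0$.*

The high-temperature half resembles the Simon–Lieb finite-size criterion [17]. The low-temperature half does not follow from that criterion, because $N_{j\setminus i}$ discards all paths that re-enter $N_i$.

### B. Partition function

Both methods estimate $\log Z_r=S_r-U_r$ [3,4]. Here $U_r$ is the mean of $-\sum_e\log f_e$ under the edge beliefs $b_e$, and
$$S_r=\sum_{((i,j))}w_{ij}\,S(b_{i\cap j})+\sum_eW_e\,S(b_e)+\sum_iC_i\,S(b_i).\tag{3}$$
In (3), $S$ is the Shannon entropy, $((i,j))$ runs over unordered pairs with $j\in N_i\setminus\{i\}$, and $b_{i\cap j}$ is the distribution on $N_{i\cap j}$ given by its factors and incoming messages. The edge beliefs are computed on $N_i$ or on $N_{i\cap j}$. With $|\cdot|$ counting nodes, the weights are
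$$w_{ij}=\binom{|N_{i\cap j}|}{2}^{-1},\qquad W_e=1-\sum_{((i,j)):\,e\in N_{i\cap j}}w_{ij},$$
$$C_i=1-\sum_{j\in N_i\setminus\{i\}}\frac1{|N_{i\cap j}|-1}-\sum_{e\ni i}W_e.$$

Let $\eta=\Phi'(\beta)/d$ be the exact nearest-neighbor correlation, and $\sigma=\Phi-\beta d\eta$ the exact entropy per node. With $h$ the binary entropy function, put
$$\sigma_B=(1-d)\log2+d\,h\!\left(\tfrac{1+\eta}2\right),\qquad\Phi_{BP}=\log2+d\log\cosh\beta.$$
These are the Bethe entropy of the exact symmetric marginals and the estimate of standard BP from uniform messages. Finally, with $O$ the unit $\ell^1$ ball in $\mathbb R^d$, let
$$c_d=\int_O\frac{dx}{\operatorname{vol}\big(O\cap(O+x)\big)}>1.$$

**Claim 8** (Failure of the partition function). *For every $\beta>0$, the KCN and NIB methods with uniform initial messages satisfy*
$$\lim_{r\to\infty}\frac{\log Z_r}n=\Phi+(c_d-1)(\sigma-\sigma_B),\qquad\sigma-\sigma_B\ge\Phi-\Phi_{BP}>0.$$
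*Moreover, $c_2=4\log^22\approx1.92$ and $c_3\ge32/15$.*

We prove Claims 7 and 8 in Appendix D. Formula (3) thus counts the loop correction $c_d$ times. On the cubic lattice, its limiting error is at least $17/15$ times that of standard BP from the same initial messages. This is not caused by a poor choice of fixed point: for $\beta<\beta_c$ and large $r$, the uniform KCN fixed point is stable by Claim 7.

Small loop bounds hide the effect. For $d=r=2$, the intersections containing a given square have total weight $4/15+2/6=3/5$, so that square is still undercounted.

## VII. CONCLUSION

Our results can be summarized as follows:

- On every network, the closed neighborhoods are exactly the regions needed for a given order of accuracy.
- Among algorithms of order 1, only the Bethe approximations of edge partitions have a free energy. With bounded regions, they can be made arbitrarily accurate on weak models exactly when almost all short loops can be kept inside the parts.
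- On $\mathbb Z^d$, the KCN-method converges to the right magnetization and critical point, while the KCN and NIB partition functions converge to the wrong value.

Our lower bounds and classification concern algorithms that work for every alphabet, and we have not shown that binary models alone force the same conclusions. Claim 7 relies on coarse-graining in $\mathbb Z^d$, and we leave it open for other transitive graphs.

## APPENDIX A: COMPUTATION GRAPHS AND LIFTS

### 1. Taylor coefficients

If all factors equal 1, a message depends only on the inputs that share its output node. Since there is no feedback at a single node, $|\mathcal K|$ updates then give uniform messages from any start. For small complex log-factors, this $|\mathcal K|$-fold update is therefore a contraction near the uniform messages. The beliefs converge uniformly, and so do their Taylor coefficients. The absence of feedback also implies that every ball in $T_i$ is finite and is complete after finitely many generations.

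On a finite graph, an $m$-th derivative of a root expectation with respect to the log-factors, taken at zero, is a sum over $m$-tuples of edges. Each term is a joint cumulant under the product measure given by the potentials. It vanishes unless the edges and the root form a connected graph. Hence the coefficients of $b_i$ are given by the same finite sums on $T_i$.

### 2. Test models

Let $(H,u,\psi)$ have $m\ge1$ edges, and put $i=\psi(u)$. Attach a mark $*$ to $u$ and, optionally, a second mark $*'$ to another node $u'$. Let $S_v$ be the set of half-edges and marks at $v\in H$.

Take $X=\mathbb F_2^D$ with $D$ large. Assign distinct basis vectors $\xi_s$ to all but one element of each $S_v$, and assign their sum to the remaining element. Put $\chi_s(x)=(-1)^{\xi_s\cdot x}$. Under the uniform product measure, we have:

- **(R)** A product of these characters, with no index repeated at a node, has mean 1 if the indices at each node form a union of sets $S_v$. Otherwise it has mean 0.

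For an edge $y=\{v,w\}$ of $H$, let $g_y=\chi_{(y,v)}(x_{\psi(v)})\,\chi_{(y,w)}(x_{\psi(w)})$. Set $\log f_e=\sum_{\psi(y)=e}\theta_yg_y$ and $f_v=1$. We claim that
$$\Big(\prod_y\frac{\partial}{\partial\theta_y}\Big)\sum_xb_i(x)\chi_*(x)\,\Big|_{\theta=0}=\lambda(H,u).\tag{A1}$$

The left side is a sum over the ways of placing each $g_y$ on an edge of $T_i$ above $\psi(y)$. Each term is the joint cumulant of the placed variables and of $\chi_*$ at the root. By (R), a subproduct with nonzero mean that involves one element of $S_v$ involves all of $S_v$, at a single node. Since $H$ is connected, all proper nonempty subproducts have mean zero. The cumulant thus equals the mean of the full product. This is 1 if the placement is a lift and 0 otherwise, which proves (A1).

With the second mark, set also $\log f_{\psi(u')}=\theta_0\chi_{*'}$ and differentiate in $\theta_0$ as well. The same argument again gives $\lambda(H,u)$.

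### 3. Proof of Claim 1

Applied to $\mathcal G$ itself, the computation in (A1) gives 1. Hence order $k$ implies $\lambda=1$ whenever $m\le k$.

Conversely, assume this condition. Let $H'\subseteq T_i$ be connected, contain the root and have at most $k$ edges. Let $s$ be the lift of the subgraph $\pi(H')$. Both $s\pi|_{H'}$ and the inclusion of $H'$ are lifts of $\pi|_{H'}$, so they coincide. Thus $\pi$ is injective on $H'$, and $H'=s(\pi(H'))$.

The connected rooted subgraphs of $T_i$ and $\mathcal G$ with at most $k$ edges therefore correspond bijectively and isomorphically. The cumulant sums agree up to degree $k$. ∎

### 4. Proof of Claim 2

By non-redundancy, $T_i$ has degree at most $\Delta$, so the beliefs of weak models converge by (D).

For the upper bound, let $\rho=\lfloor(k-1)/2\rfloor$ and lift a breadth-first spanning tree of the ball of radius $\rho$ around $i$, path by path. Any other edge of the ball, together with the tree paths to its ends, forms a graph with at most $2\rho+1\le k$ edges. It therefore lifts consistently. The whole ball lifts, and by non-redundancy its nodes at distance less than $\rho$ have no further edges in $T_i$. Now apply (D).

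For the lower bound, note that non-redundancy makes lifts unique. By Claim 1, and passing to the image of $\psi$, some connected subgraph $H\ni i$ with $m\le k$ edges has no lift. Use its test model with one mark and $\theta_y=1/(2\Delta)$. This model is weak, with $f_e\propto1+\tau g_e$ on $H$ and $f_e=1$ elsewhere.

Expand the product of the factors on any finite stage of $T_i$. By (R), a nonempty edge set contributes only if each of its components is a covering of $H$ and each of its nodes above $i$ carries the mark. In the normalization there is no mark, so only the empty set contributes. In the expectation of $\chi_*$, only one-sheeted coverings through the root contribute, and these are lifts. Hence $\chi_*$ has mean $0$ under $b_i$ and mean $\tau^m$ under $p_i$. The error at $i$ is at least $\tau^m/2$. ∎

## APPENDIX B: THE CLOSURE METHOD

### 1. Properties of the closed neighborhoods

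*The edges of $\bar N_b(v,e)$ at $v$ form the $b$-class of $e$.* They include that class, as we see by taking $P$ to be a single edge.

For the converse, argue by induction over the added loops. Suppose $P$ adds a loop $C$ through $v$. The first edge of $P$ is in the class, and the two edges of $C$ at $v$ are equivalent to each other. If the first edge of $P$ is on $C$, we are done. Otherwise, follow $P$ until it first meets $C$ again, and return to $v$ along $C$. This loop lies in $P\cup C$, so it has length at most $b$. It puts an edge of $C$ at $v$ in the class.

By minimality, equivalent edges have the same closed neighborhood.

*If $M=\bar N_b(v,e)$ and $u\in M\setminus v$, the edges of $M$ at $u$ form a union of $b'$-classes.* Let $e'\in M$ be an edge at $u$ on a loop $C$ of length at most $b'$. Take a shortest path in $M$ from $v$ to $u$, and append $e'$ unless it is already the last edge. The resulting path $P$ satisfies $|P\cup C|\le d_M(v,u)+b'\le b$, counting edges. So $C\subseteq M$.

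By these two properties, each node of a computation graph of the closure method has exactly one edge above each edge at its projection. The method is therefore non-redundant, and lifts are unique when they exist.

### 2. Proof of Claim 3

*Part 1.* Let $B$ be the block of $T_v$ that contains the lift of $e$. It lies in a copy of a region, so $\pi$ is injective on $B$. It suffices to show that $\pi(B)$ is $(v,k)$-closed.

Let $P\subseteq\pi(B)$ and $C$ be as in the definition. By Claim 1, $P\cup C$ has a lift, and by uniqueness its restriction to $P$ lies in $B$. The lift of $C$ is a loop that shares an edge with $B$, so it lies in $B$. Hence $C\subseteq\pi(B)$.

*Part 2.* Closed neighborhoods increase with the budget, which gives the statement about regions. Let $T_b(v)$ be obtained by gluing at $v$ the unrolled messages of all $b$-classes. We show by induction on $b$ that every connected subgraph $H\ni v$ with at most $b$ edges lifts to $T_b(v)$. Since a homomorphism factors through its image, Claim 1 then gives order $k$.

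Each component of $H-v$, together with its edges to $v$, can be lifted separately. Any two of these edges lie on a common loop of $H$, so they are in one $b$-class. We may thus assume that all edges of $H$ at $v$ lie in one closed neighborhood $M$. Let $H_0$ be the component of $v$ in $H\cap M$, and lift it to the first copy of $M$.

Let $H'$ be a component of the graph formed by the remaining edges. We claim that it meets $H_0$ in exactly one node. Otherwise, $H'$ contains a path $Q$ between two nodes of $H_0$ whose interior avoids $H_0$. With a path in $H_0$, it forms a loop $C\subseteq H$ that contains an edge of $H_0$. Some path $P\subseteq H_0$ from $v$ ends with this edge. Closedness gives $C\subseteq M$, so $Q\subseteq H_0$, a contradiction.

Let $u\ne v$ be the common node. The edges of $H'$ at $u$ are outside $M$, and $H'$ has at most $b-d_M(v,u)=b'$ edges. By induction it lifts to $T_{b'}(u)$. This lift only uses branches whose classes contain an edge of $H'$ at $u$, and all of these are attached to the copy of $M$. The lifts of $H_0$ and of the graphs $H'$ combine to a lift of $H$. ∎

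### 3. Proof of Claim 4

In a 2-connected graph, any two edges lie on a common loop. So for $k\ge|\mathcal E|$, the closed neighborhoods are the blocks. If the loop bound is fulfilled, the $N_{i\cap j}$ are blocks too. An exact algorithm has every order, and Claim 3 gives the first statement.

For the second, put $\ell=r_0+2$ and $L=r_0+r_1+2\ge2\ell$. Let $\mathcal P$ be the partition of $\mathcal E$ generated by lying on a common loop of length at most $\ell$. We call such loops short.

*In a part with more than one edge, any node $i$ and any edge lie on a common short loop.* This holds for the edges at $i$. Suppose that a short loop contains $i$ and $e_1$, and another contains $e_1$ and $e_2$. Their union is 2-connected with fewer than $2\ell$ edges. So $e_2\in N_i^{(r_0+r_1)}=N_i^{(r_0)}$, and the statement passes from $e_1$ to $e_2$. Consequently, $N_i$ is the union of the parts that contain $i$.

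*Two parts share at most one node.* Otherwise, each contains a path of length at most $\ell/2$ between the same two nodes. The union of these paths contains a short loop that meets both parts, which is impossible.

It follows that the edge sets of the $N_{i\cap j}$ are the parts, and that the NIB-method is $\mathcal P$-BP. If a loop has length at most $L$, the part of each of its edges contains all its nodes, so the loop lies in one part. Every connected subgraph with at most $L$ edges therefore lifts, and the method has order $L$.

Finally, let $e=(v,w)$ and $e'\ne e$ be in the same part. Take short loops through $v,e'$ and through $w,e'$. With $e$, they form a 2-connected graph with at most $2\ell$ edges. So $e$ and $e'$ lie on a loop of length at most $2\ell$, and $\bar N_{2\ell}(v,e)$ contains the whole part. Claim 3 concludes the proof. ∎

## APPENDIX C: FREE ENERGIES

### 1. Proof of Claim 5

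Algorithms with the same computation graphs have the same Taylor coefficients. This gives sufficiency, since $\mathcal P$-BP has a free energy.

Conversely, suppose that $\mathcal F$ exists. Use the test model with two marks, and add $\theta_0\chi_{*'}$ and $\theta_0'\chi_*$ to the log-potentials at $\psi(u')$ and $\psi(u)$, respectively. The mixed derivatives of $\mathcal F$ in $\theta_0$ and $\theta_0'$ commute. By Appendix A.2,
$$\lambda(H,u)=\lambda(H,u').$$
So $\lambda(H)$ does not depend on the root. If $H$ consists of $H_1$ and $H_2$ glued at one node, rooting it at that node gives
$$\lambda(H)=\lambda(H_1)\lambda(H_2).\tag{C1}$$

Order 1 gives $\lambda=1$ for a single edge, and (C1) extends this to all trees. Thus every walk from $i$ has exactly one lift, which means that $\pi:T_i\to\mathcal G$ is a covering map.

Let $w$ be any node of any $T_i$ above $\psi(u)$. Attach to $u$ a path that maps to the projection of a path from the root to $w$. By (C1), the number of lifts of $H$ that send $u$ to $w$ is $\lambda(H)$. So a graph that lifts somewhere lifts everywhere.

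Let $B$ and $B'$ be blocks of computation graphs that contain edges above the same edge $e$. The subgraph $\pi(B')$ lifts somewhere, so it has a lift containing the edge of $B$ above $e$. This lift is 2-connected or a single edge, so it lies in $B$. Hence $\pi(B')\subseteq\pi(B)$, and equality holds by symmetry.

The projections of the blocks therefore form a partition $\mathcal P$, with each part inside a region. Since $\pi$ is a covering, each node $w$ lies in exactly one block above each part containing $\pi(w)$. The blocks of a connected graph are arranged as a tree, so $T_i$ is the computation graph of $\mathcal P$-BP. ∎

### 2. Proof of Claim 6

By Claim 5 and (D), an algorithm of order 1 with a free energy has the same beliefs on weak models as some $\mathcal P$-BP of no larger size. The equivalence thus follows from (2).

For the lower bound in (2), note that at most $\Delta^\ell$ loops of length at most $\ell$ pass through any node. A greedy choice gives at least $n\nu_\ell/(\ell\Delta^\ell)$ node-disjoint cut loops of length at most $\ell$. None of them lifts, because each loop of a computation graph lies in a copy of a part. Put the test model of Appendix A.4 on each of them, with a common alphabet, and set all other factors to 1. Each loop then has a node with error at least $\tau^\ell/2$.

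For the upper bound, suppose that the ball of radius $\rho$ around $i$ contains no cut loop of length at most $2\rho+1$. The fundamental loops of a breadth-first tree then close wherever they are lifted. So the ball lifts, and the error at $i$ is at most $2^{-\rho}$ by (D). Each cut loop lies in the balls of at most $\Delta^{\rho+1}$ nodes. ∎

## APPENDIX D: THE ISING MODEL ON $\mathbb Z^d$

### 1. Neighborhoods and known results

Let $R=\lfloor r/2\rfloor+1\ge2$, and write $|v|$ for the $\ell^1$ norm. Then $N_0$ is the subgraph induced on
$$\Lambda=\{v:|v|\le R\}\setminus\{\pm Re_1,\dots,\pm Re_d\}.$$
Indeed, a loop through $0$ and $v$ has length at least $2|v|$, and at least $2|v|+2$ if $v$ is on an axis. These lengths are attained by loops containing any given edge from $v$ toward $0$. Off the axes, use two monotone paths that fill the coordinates in opposite orders. On an axis, use a rectangle of width one.

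We use the Griffiths and FKG inequalities and the random-cluster representation [18]. In this representation, fields are edges to a ghost node, and the magnetization of a node is its probability of being connected to the ghost. An edge with coupling $J$ is open with conditional probability at least $\tanh J$, whatever the other edges are. Let $B_t(x)$ be the $\ell^\infty$ box of radius $t$. We also need three results:

- **(F1)** For $\beta<\beta_c$, the susceptibility is finite [19]. Moreover, $m^*(\beta)=0$ for $\beta\le\beta_c$ [20].
- **(F2)** For every $\beta>0$, the free and wired random-cluster measures on $\mathbb Z^d$ coincide, and $\Phi$ is differentiable [21].
- **(F3)** Call $B_t(x)$ **good** if it contains an open cluster that touches all its faces and contains every open path in the box of diameter at least $t/10$. For $\beta>\beta_c$ there is $c>0$ such that, for large $t$ and any boundary condition on $B_{2t}(x)$, the box is good with probability at least $1-e^{-ct}$. See [22] for $d\ge3$ and [23] for $d=2$.

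### 2. Proof of Claim 7

Write the messages as $m_{j\to i}(x)\propto e^{u_{j\to i}x}$. Then $\tanh u_{j\to i}$ is the magnetization of $j$ in $N_{j\setminus i}$ under the fields $u_{k\to j}$. The update is monotone and preserves nonnegative fields. The nonzero entries of its Jacobian at zero are the correlations $\langle x_jx_k\rangle_{N_{j\setminus i}}$, so $\mu_r$ is nondecreasing in $\beta$.

*Upper bounds.* If $|j-i|\le R-2$, then $j$ is isolated in $N_{j\setminus i}$ and $u_{j\to i}=0$ after one update. So $m_r$ is at most the magnetization with all spins at distance at least $R-1$ fixed to $+1$. This gives $\limsup m_r\le m^*$, and settles the magnetization for $\beta\le\beta_c$ by (F1).

The rows of the Jacobian belonging to these messages vanish. Deleting them and the corresponding columns, and bounding the row sums, we get
$$\mu_r(\beta)\le\sum_{|k|\ge R-1}\langle x_0x_k\rangle_{\mathbb Z^d}.$$
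For $\beta<\beta_c$ this tends to zero by (F1). Hence $\liminf\beta_r\ge\beta_c$.

From now on, let $\beta>\beta_c$. Define
$$F=\Big\{z\in\mathbb Z^d:\ \textstyle\sum_qz_q=R,\ \ z_q\ge R/(2d)\text{ for all }q\Big\},\qquad Q_z=\prod_q[0,z_q].$$
Then $|F|\to\infty$. For $a,z\in F$, the box $Q_z$ lies in $N_0$. Each of its edges has an end at distance more than $R$ from $-a$. Therefore
$$Q_z\subseteq N_{0\setminus(-a)}.\tag{D1}$$

*Connections in $Q_z$.* We claim that for every $\varepsilon>0$ and all large $t$, the following holds for large $R$ and all $z\in F$. Under any boundary condition,
$$\Pr\big(B_t(0)\text{ is connected to }B_t(z)\text{ inside }Q_z\big)\ge1-\varepsilon.\tag{D2}$$

For $0<\alpha<1$, put $\rho(\alpha)=\min(\alpha,1-\alpha)R/(20d)$, so that $B_{10\rho(\alpha)}(\alpha z)\subseteq Q_z$. Start at the $\alpha_0<1/2$ with $\rho(\alpha_0)=t/(20d+2)$. Set $\alpha_{m+1}=\alpha_m+\rho(\alpha_m)/R$, and stop when $\rho$ drops below its initial value.

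Consider the boxes of radii $\rho(\alpha_m)$ and $4\rho(\alpha_m)$ centered at $\alpha_mz$, rounded to the lattice. Each larger box contains its own smaller box and the next one. If all are good, their crossing clusters are joined, and they connect $B_t(0)$ to $B_t(z)$. The radii grow geometrically away from both ends. By (F3), the probability that some box is not good tends to zero as $t\to\infty$, uniformly in $R$ and $z$. This proves (D2).

Take $\varepsilon=1/2$, and open all edges of $Q_z$ in the two end boxes. By FKG, there is $p_0>0$, independent of $R$ and $z$, such that $0$ and $z$ are connected with probability at least $p_0$ in the free measure on $Q_z$.

*The critical point.* Restrict the Jacobian to the messages $j\to i$ with $j-i\in F$. By (D1), its row sums are at least $p_0|F|$. So $\mu_r(\beta)\to\infty$, and $\limsup\beta_r\le\beta_c$.

*The messages stay positive.* Define $\delta$ by $\tanh\delta=p_0/2$, and suppose that $u_{k\to j}\ge\delta$ whenever $k-j\in F$. Fix $a\in F$. In the free measure on $N_{0\setminus(-a)}$, let $Y$ be the number of nodes of $F$ connected to $0$. Then $0\le Y\le|F|$ and $\mathbb EY\ge p_0|F|$.

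The measure with fields dominates the product of this free measure and independent ghost edges, open with probability $\tanh\delta$. By concavity, the updated message satisfies
$$\tanh u_{0\to-a}\ge\mathbb E\big[1-(1-\tanh\delta)^Y\big]\ge p_0\big[1-(1-\tanh\delta)^{|F|}\big]\ge\tanh\delta$$
for large $R$. The bound $u\ge\delta$ on $F$ is thus preserved, and holds at the largest fixed point.

*The magnetization.* It remains to bound from below the magnetization of $0$ in $N_0$ with field $\delta$ on $F$. Fix $\varepsilon>0$. Choose $t$ such that (D2) holds and $B_{2t}(0)$ is good with probability at least $1-\varepsilon$. Let $A$ be the event that $0$ is connected to the boundary of $B_{2t}(0)$. By (F2), $\liminf_R\Pr(A)\ge m^*$.

Choose $z_1,\dots,z_K\in F$ at mutual $\ell^1$ distances larger than $2dt$, with $K\to\infty$ as $R\to\infty$. Since these points have equal coordinate sums, $Q_{z_m}$ avoids $B_t(z_{m'})$ for $m'\ne m$. Put $D_m=Q_{z_m}\cap B_t(z_m)$. Let $A_m$ be the event that $0$ is connected to $D_m$ without using ghost edges or edges inside any $D_{m'}$.

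If $A$ occurs, $B_{2t}(0)$ is good and the path in (D2) exists, then $A_m$ occurs. Hence $\Pr(A\setminus A_m)\le2\varepsilon$. By Markov's inequality, at least $K/2$ of the events $A_m$ occur with probability at least $\Pr(A)-4\varepsilon$.

Condition on the edges that determine these events. The remaining edges dominate independent ones. In this independent model, each reached $D_m$ joins $0$ to the ghost with probability at least $(\tanh\beta)^{dt}\tanh\delta$, independently for different $m$. Since $K\to\infty$, we obtain $\liminf m_r\ge m^*-4\varepsilon$. ∎

### 3. Proof of Claim 8

By spin-flip symmetry, all messages of both methods remain uniform. So $b_{0\cap j}$ is the free Ising measure on the graph $G_j$ induced on $\Lambda\cap(\Lambda+j)$. The edge beliefs are free marginals on graphs that increase to $\mathbb Z^d$. By (F2) their correlation tends to $\eta$. Thus
$$U_r/n\to-\beta d\eta,\qquad S(b_e)\to\log2+h\!\left(\tfrac{1+\eta}2\right),\qquad S(b_i)=\log2.$$

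For $x\in O$, the convex body $O\cap(O+x)$ contains $(O+x)/2$. Hence, uniformly in $j\in\Lambda$, the graph $G_j$ has boundary-to-volume ratio $O(1/R)$, and
$$|G_j|=R^d\Big(\operatorname{vol}\big(O\cap(O+j/R)\big)+o(1)\Big).$$
Its number of edges per node tends to $d$, and its log-partition function per node tends to $\Phi$ at every temperature. Since the log-partition functions are convex in $\beta$ and $\Phi$ is differentiable, their derivatives converge as well. So $S(b_{0\cap j})/|G_j|\to\sigma$, uniformly in $j$. Riemann summation gives
$$\sum_{j\in\Lambda\setminus\{0\}}\frac1{|G_j|-1}\to c_d.$$

The first sum in (3), divided by $n$, equals
$$\frac12\sum_jw_{0j}S(b_{0\cap j})=\sum_j\frac{S(b_{0\cap j})/|G_j|}{|G_j|-1}\to c_d\,\sigma.$$
By symmetry all $W_e$ are equal. Summing their definition over $e$ gives $W_e\to1-c_d$, and then $C_i\to(1-c_d)(1-2d)$. Therefore
$$S_r/n\to c_d\,\sigma+(1-c_d)\,\sigma_B,$$
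which yields the stated limit.

Since $h\big(\tfrac{1+\eta}2\big)+\beta\eta\le\log(2\cosh\beta)$, we have $\sigma_B+\beta d\eta\le\Phi_{BP}$. This is the inequality $\sigma-\sigma_B\ge\Phi-\Phi_{BP}$. In the expansion
$$Z=e^{n\Phi_{BP}}\sum_{\Gamma\text{ even}}(\tanh\beta)^{|\Gamma|},$$
where $\Gamma$ runs over the edge sets with all degrees even, keep only the unions of squares from a family of $n/4$ disjoint squares on a torus of even side. This gives $\Phi-\Phi_{BP}\ge\frac14\log(1+\tanh^4\beta)>0$.

Finally, $c_d$ is invariant under invertible linear maps of $O$. For $d=2$, the body $O$ is a square, so
$$c_2=\Big(\int_{-1}^1\frac{dx}{2-|x|}\Big)^2=4\log^22.$$
For $d=3$, let $J$ be the average over $x\in O$ of $\operatorname{vol}(O\cap(O+x))/\operatorname{vol}(O)$. Jensen's inequality gives $c_3\ge1/J$. By the Riesz rearrangement inequality [24], $J$ is at most its value for the Euclidean ball:
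$$J\le\int_0^13t^2\Big(1-\frac{3t}4+\frac{t^3}{16}\Big)dt=\frac{15}{32}.\qquad∎$$
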